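# A Strictly Improving Phase I Algorithm with an Iteration Bound Linear in the Rows and Quasi-Polynomial in the Starting Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares Phase I algorithm of Leichner, Dantzig and Davis improves strictly at every iteration, but its termination proof allows exponentially many iterations. We keep the iteration and change only the choice of the incoming column.

Suppose the system has $m$ rows, and $k$ columns of the starting basis are each omitted by some better basis. With the new rule the algorithm stops within $m$ iterations if $k=0$, and within
$$m\left(1+k^{\,4+\frac12\log_2 k}\right)$$
iterations otherwise. This holds for all real data and every starting basis, degenerate or not. The same method gives a deterministic simplex rule that needs at most $4^{d-1}n$ pivots on a nondegenerate linear program with a finite optimum, $n$ variables and $n-d$ independent equations.

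For rational data, each column is selected in polynomial time. The selection solves auxiliary optimization problems, so the gain is in iterations and not in the running time of linear programming.

## 1 Introduction

Leichner, Dantzig and Davis [13, Theorem 2.24] showed that any improving column can be brought into a least-squares basis so that the residual strictly decreases. Hence no basis recurs, and their Phase I algorithm is finite. The only iteration bound that this argument supplies is the number of bases.

We replace finiteness by a bound that depends neither on the entries of the data nor on the number of columns. It is linear in $m$ for starting bases of bounded size, and polynomial in $m$ for starting bases with $2^{O(\sqrt{\log m})}$ columns. It is $m^{\frac12\log_2 m+O(1)}$ for every starting basis, including the crash basis of [13]. These bounds are for a new column-selection rule, not for the myopic rule of [13].

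The algorithm is closely related to those of Lawson and Hanson [12] and Wolfe [16]. De Loera, Haddock and Rademacher [3] proved that one rule for Wolfe's method is exponential. Disser and Mosis [4] did the same for several others, including the Lawson–Hanson rule. Fujishige, Kitahara and Végh [5] gave an iteration bound polynomial in the dimensions and the circuit imbalance, but the latter can be exponential in the input length. Gärtner [6] built a randomized subexponential algorithm from the same kind of improving step. Linear programming itself is now strongly polynomial [14, 15], but that theorem does not bound the length of an improving sequence of bases.

Our proof builds on the diameter arguments of Kalai [7] and Kalai and Kleitman [9], and on backward elimination as used in regression. Section 2.7 describes what is taken from each.

Section 2 develops the rule, proves the bound (Theorem 2.7), and gives two variations. Section 3 treats the cost of selecting a column. Section 4 summarizes the results and their limits.

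## 2 Finding a Feasible Solution in Few Iterations

### 2.1 The Problem

Given $A\in\Re^{m\times n}$ and $b\in\Re^m$, we seek $x$ with
$$Ax=b,\qquad x\ge0. \tag{2-1}$$
No normalization is assumed. Columns are identified with their indices in $N=\{1,\dots,n\}$. We write $G-j$ and $G+j$ for deleting and adding an index. Logarithms are to base 2.

For $G\subseteq N$, let
$$\phi(G)=\min\{\|b-Ax\| : x\ge0,\ x_j=0\text{ for }j\notin G\}. \tag{2-2}$$
Enlarging $G$ cannot increase $\phi(G)$.

As in [13], a *basis* is a set $B$ of linearly independent columns whose least-squares weights $x_B$ are all positive. The empty set is a basis. The residual $u=b-A_Bx_B$ satisfies $A_B^Tu=0$ and $\|u\|=\phi(B)$. We call $B$ *$G$-optimal* if $B\subseteq G$ and $\phi(B)=\phi(G)$.

### 2.2 Preliminaries

The first two facts are essentially from [13]. We include their proofs in the form needed here.

**Fact 2.1**
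*A basis $B\subseteq G$ is $G$-optimal if and only if $A_j^Tu\le0$ for all $j\in G$. An $N$-optimal basis either solves (2-1) or has a residual that certifies infeasibility.*

**Proof:** Let $v=b-u$, so that $u^Tv=0$. For every $x$,
$$\|b-Ax\|^2=\|u\|^2+\|Ax-v\|^2-2u^TAx.$$
This proves sufficiency. If $A_j^Tu>0$, a small increase in $x_j$ lowers the residual, which proves necessity. Finally, if $A^Tu\le0$ and $u\ne0$, then $b^Tu=\|u\|^2>0$, so (2-1) has no solution. □

An *iteration* starts from a basis $B$ and an incoming column $s$ with $A_s^Tu>0$. It sets $S=B+s$ and $z=(x_B,0)$, and runs the least-squares loop of [13]:

> Compute the least-squares weights $y$ of $S$. If $y\ge0$, the new basis is the support of $y$. Otherwise move $z$ toward $y$ as far as $z\ge0$ permits, delete from $S$ the indices where $z$ vanishes, and repeat.

**Fact 2.2**
*An iteration ends at a basis $B'\subseteq B+s$ with $\phi(B')<\phi(B)$. Consequently, every $G\subseteq N$ has a $G$-optimal basis.*

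**Proof:** Let $p$ be the component of $A_s$ orthogonal to the columns of $B$. Then $p^Tu=A_s^Tu>0$. Hence $B+s$ is independent, and the first least-squares solution has $y_s=A_s^Tu/p^Tp>0$. Since $x_B>0$, the first move toward $y$ has positive length, and it strictly lowers the residual. No later move raises the residual, and each repetition shrinks $S$. This proves the first assertion.

For the second, start from the empty basis and admit only columns of $G$. No basis recurs, so the process stops, and Fact 2.1 applies. □

**Fact 2.3**
*Let $B\subseteq G$ be a basis and let $j\in G$.*

(a) *If $j\notin B$, then $\phi(G-j)\le\phi(B)$.*

(b) *If $B$ is $(G-j)$-optimal but not $G$-optimal, then $j$ may enter, and the new basis $B'\subseteq G$ satisfies $\phi(B')<\phi(B)=\phi(G-j)$.*

**Proof:** Part (a) holds because $B\subseteq G-j$. In (b), Fact 2.1 forces $A_j^Tu>0$, and Fact 2.2 applies. □

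Thus, once the residual is below $\phi(G-j)$, column $j$ stays basic for as long as we work within $G$.

### 2.3 Column Selection Criteria

The idea is to hold back the nonbasic column whose absence costs least, and to optimize without it. Admitting it afterward makes many columns permanently basic. We change the column being held back only when a substantially better candidate leaves the basis.

The following procedure acts on a global current basis $B$. Its arguments are the set $G$ of columns it may use and a set $R\subseteq G$ of columns whose departure it tolerates. On entry we require
$$G\setminus R\subseteq B\subseteq G. \tag{2-3}$$

**Procedure Solve$(G,R)$**

1. **Start a round.**
   If $B$ is $G$-optimal, or $G\setminus R\not\subseteq B$, return.
   Let $L$ list the columns $i\in R$ with $\phi(G-i)\le\phi(B)$, in nonincreasing order of $\phi(G-i)$. Break ties by index. {$L$ is fixed for the round}

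2. **Make a pass.**
   Let $j$ be the last nonbasic entry of $L$, and let $r$ be its position.
   Let $t$ be the smallest of the numbers $|L|,|L|/2,|L|/4,\dots$ that is at least $r$. {the threshold of the pass}
   Let $R'$ consist of the first $\lfloor t\rfloor$ entries of $L$, except $j$.
   Call Solve$(G-j,R')$.

3. **Finish the pass.**
   If $B$ is $G$-optimal, or $G\setminus R\not\subseteq B$, return.
   If $B$ is $(G-j)$-optimal, perform an iteration with $j$ entering and go to 1.
   Otherwise go to 2.

In every pass,
$$t/2<r\le t\le|L|,\qquad |R'|=\lfloor t\rfloor-1. \tag{2-4}$$

**Theorem 2.4**
*A call satisfying (2-3) is well defined, keeps $B\subseteq G$, and terminates. Moreover:*

(a) *within a round, each threshold is at least twice the preceding one;*

(b) *each list of the call is a subset of the preceding one;*

(c) *if a pass with position $r$ ends with an iteration, the first $r$ entries of $L$ occur in no later list of the call.*

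**Proof:** We use induction on $|G|$. A call with $G=\emptyset$ returns at once.

The residual never increases. So by Fact 2.3(a), at any moment of a round when $G\setminus R\subseteq B\subseteq G$, we have
$$G\setminus B\subseteq L. \tag{2-5}$$
Step 2 is reached only at such moments, and only when $B$ is not $G$-optimal. Then $B\ne G$, so $j$ exists. Every other nonbasic column of $G$ precedes $j$ in $L$, and so lies in $R'$. The inner call therefore satisfies (2-3), and by induction it returns with $B\subseteq G-j$. The iteration in Step 3 is permitted by Fact 2.3(b).

(a) Suppose Step 3 goes back to Step 2. Then $B$ is not $(G-j)$-optimal, so the inner call returned because a column of $(G-j)\setminus R'$ was nonbasic. By (2-5) that column is in $L$, and its position exceeds $t$. The next threshold exceeds $t$, and hence is at least $2t$.

(b) This holds because $\phi(B)$ never increases.

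(c) After the iteration, each of the first $r$ entries $i$ satisfies
$$\phi(B)<\phi(G-j)\le\phi(G-i).$$
It fails the test in Step 1 from then on.

By (a), each round has finitely many passes. By (b) and (c), there are finitely many rounds. □

### 2.4 Counting the Improvements

In the next theorem, the lists and passes of a call are its own, excluding those of inner calls.

**Theorem 2.5**
*Suppose the lists of a call have length at most $\ell$. Then its thresholds sum to at most $4\ell$, and at most one of them exceeds $\ell/2$.*

**Proof:** Let the last pass of a round have threshold $t$ and position $r$. By Theorem 2.4(a) and (2-4), the thresholds of that round sum to less than $2t<4r$. Charge this amount to the first $r$ entries of its list. Every round except possibly the last ends with an iteration. By Theorem 2.4(b,c), the charged sets are therefore disjoint subsets of the first list. This proves the first assertion.

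A threshold above $\ell/2$ must equal $|L|$. Its pass is the last of the round, and has $r>|L|/2$. Every later list then has length less than $|L|/2\le\ell/2$, so no later threshold exceeds $\ell/2$. □

For integers $\ell,d\ge1$, define
$$w(\ell,d)=\sum_{i=0}^{\lfloor\log\ell\rfloor}3^i\binom{d-1}{i}.$$
This function is at least 1 and is nondecreasing in both arguments. The binomial theorem gives $w(\ell,d)\le4^{d-1}$. Pascal's rule gives
$$w(\ell,d)=w(\ell,d-1)+3w(\lfloor\ell/2\rfloor,d-1)\qquad(\ell,d\ge2). \tag{2-6}$$

**Theorem 2.6**
*Suppose the lists of a call Solve$(G,R)$ have length at most $\ell$, where $\ell\ge1$. Let $T$ be the number of iterations it performs, including those of inner calls.*

(a) *If $d\ge1$ and each of these iterations starts from a basis with $|G\setminus B|\le d$, then $T\le\ell\,w(\ell,d)$.*

(b) *In all cases, $T\le\ell^{\,4+\frac12\log\ell}$.*

**Proof:** Let the *cost* of a pass be the number of iterations in its inner call, plus one if Step 3 performs an iteration. Suppose that every pass costs at most $t\alpha$, and that passes with $t\le\ell/2$ cost at most $t\beta$, where $\alpha\ge\beta\ge0$. Then Theorem 2.5 gives
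$$T\le4\ell\beta+\ell(\alpha-\beta)=\ell(\alpha+3\beta). \tag{2-7}$$
Note also that an inner call with $R'=\emptyset$ starts with $B=G-j$ and returns at once.

(a) We use induction on $d$. Every iteration of an inner call starts with $|(G-j)\setminus B|\le d-1$. If $d=1$, the inner calls therefore perform no iterations. The same is true if $\ell=1$, since then $R'=\emptyset$. In both cases Theorem 2.4(b,c) gives $T\le\ell$, as required.

Now let $\ell,d\ge2$. The lists of an inner call have length at most $\lfloor t\rfloor-1$. By induction, a pass costs at most
$$1+(\lfloor t\rfloor-1)\,w(\lfloor t\rfloor,d-1)\le t\,w(\lfloor t\rfloor,d-1).$$
Apply (2-7) with $\alpha=w(\ell,d-1)$ and $\beta=w(\lfloor\ell/2\rfloor,d-1)$, and then use (2-6).

(b) Define the increasing function $g$ by
$$g(1)=1,\qquad g(\ell)=g(\ell-1)+3g(\lfloor\ell/2\rfloor)\quad(\ell\ge2).$$
We show $T\le\ell g(\ell)$ by induction on $\ell$. The case $\ell=1$ was treated above. For $\ell\ge2$, every pass costs at most $t\,g(\ell-1)$, and a pass with $t\le\ell/2$ costs at most $t\,g(\lfloor\ell/2\rfloor)$. So (2-7) gives the claim.

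Summing the recurrence yields $g(\ell)\le3\ell\,g(\lfloor\ell/2\rfloor)$ for $\ell\ge2$. Put $\lambda=\log\ell$. The bound $\log g(\ell)\le3\lambda+\lambda^2/2$ holds at $\ell=1$, and follows in general by induction from
$$\log3+\lambda+3(\lambda-1)+\tfrac12(\lambda-1)^2\le3\lambda+\tfrac12\lambda^2.$$
Thus $T\le\ell g(\ell)\le\ell^{\,4+\lambda/2}$. □

### 2.5 The Least-Squares Phase I Algorithm

A single call Solve$(N,N)$ already solves the problem in a quasi-polynomial number of iterations. We do better by first ordering the columns outside the starting basis so that none of them is ever dropped. The procedure then has only the starting columns to deal with.

Let $B_0$ be any basis, and let $q=n-|B_0|$.

**Algorithm Pseudocode**

0. **Initialization** {backward elimination}
   $G_q:=N$.
   For $i=q,q-1,\dots,1$, choose $j_i\in G_i\setminus B_0$ to minimize $\phi(G_i-j_i)$, and set $G_{i-1}:=G_i-j_i$.

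1. **Startup**
   $B:=B_0$. {note that $G_0=B_0$}

2. **Main Loop**
   For each stage $i=1,\dots,q$: if $B$ is not $G_i$-optimal, perform an iteration with $j_i$ entering, and then call Solve$(G_i,B_0)$.

3. **Done**
   If $u=0$, report the solution. Otherwise report infeasibility, with certificate $u$.

Call a basis $B$ *better* if $\phi(B)<\phi(B_0)$. Two numbers describe the start:

- $k$ is the number of columns of $B_0$ omitted by at least one better basis.
- $d$ is the largest number of columns of $B_0$ omitted by a single better basis, or 0 if there is no better basis.

Thus $d\le k\le|B_0|\le m$, and $d=0$ exactly when $k=0$. The algorithm does not need to know either number.

**Theorem 2.7**
*For all real $A$ and $b$ and every starting basis $B_0$, the algorithm reaches an $N$-optimal basis. Each iteration strictly lowers the residual, and no column outside $B_0$ is ever dropped. The number of iterations is at most $m$ if $k=0$, and otherwise at most*
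$$m\left(1+\min\left\{k^{\,4+\frac12\log k},\ \ k\sum_{i=0}^{\lfloor\log k\rfloor}3^i\binom{d-1}{i}\right\}\right). \tag{2-8}$$

**Proof:** We show by induction that $B$ is $G_i$-optimal after stage $i$. This is true for $i=0$, and a stage that does nothing preserves it.

Suppose stage $i$ is *active*, meaning that it begins with $B$ not $G_i$-optimal. Since $B$ is $G_{i-1}$-optimal, Fact 2.3(b) allows $j_i$ to enter. From then on, the choice of $j_i$ gives
$$\phi(B)<\phi(G_{i-1})\le\phi(G_i-j)\qquad\text{for all }j\in G_i\setminus B_0. \tag{2-9}$$
By Fact 2.3(a), every basis produced in this stage contains
$$G_i\setminus B_0=\{j_1,\dots,j_i\}.$$
This has three consequences:

- The call Solve$(G_i,B_0)$ satisfies (2-3) and can return only when $B$ is $G_i$-optimal. This completes the induction.
- No column outside $B_0$ is dropped.
- The columns $j_1,\dots,j_i$ are independent, so $i\le m$. Hence at most $m$ stages are active.

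It remains to bound one call. Throughout it, $\phi(B)<\phi(B_0)$. If $j$ is in one of its lists, then $j\in B_0$ and $\phi(G_i-j)<\phi(B_0)$. By Fact 2.2, some better basis omits $j$. So the lists have length at most $k$. Also, every basis met in the call satisfies
$$|G_i\setminus B|=|B_0\setminus B|\le d.$$
If $k=0$, then $B=G_i$ and the call returns at once. Otherwise both parts of Theorem 2.6 apply with $\ell=k$. Adding the first iteration of each active stage gives (2-8). Strict improvement is Fact 2.2. □

Several observations follow.

1. From the empty basis, there are at most $m$ iterations and no column is dropped. The example $A=I$, $b>0$ shows that $m$ cannot be lowered. From the one-column startup of [13], there are at most $2m$ iterations.

2. The bound is $O(m)$ for each fixed $k$, and $m^{1+o(1)}$ when $\log k=o(\sqrt{\log m})$. It is polynomial in $m$ when $\log k=O(\sqrt{\log m})$.

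3. The bound never exceeds $m(1+4^{d-1}k)$. It is therefore polynomial for a starting basis of any size, provided $d=O(\log m)$.

4. Within an iteration, every least-squares solve except the last is followed by a deletion. A run of $T$ iterations deletes at most $T+|B_0|$ columns. Its least-squares loops thus make at most $2T+|B_0|$ solves.

### 2.6 Variations

**Aggregated Start**

The dependence on $k$ disappears if one artificial column is allowed. Let $x^0\ge0$ satisfy $\|b-Ax^0\|<\|b\|$, and append the column $v^0=Ax^0$ to $A$. This does not change the cone generated by the columns. Since $b^Tv^0>0$, the new column alone is a basis, and its residual is no larger than that of $x^0$.

By Theorem 2.7, at most $2m$ iterations then suffice. Substituting $Ax^0$ for $v^0$ gives nonnegative weights on the original columns, although their support may be dependent.

**The Simplex Method**

**Corollary 2.8**
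*Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$, where $A$ has rank $m$ and $d=n-m\ge1$. Assume that the optimum is finite and every feasible basis is nondegenerate. There is a deterministic pivot rule that reaches an optimal basis from any feasible basis in at most*
$$n\,w(n,d)\le4^{d-1}n$$
*strictly improving pivots.*

**Proof:** Let $\phi(G)$ be the least cost of a feasible solution supported in $G$, or $+\infty$ if there is none. Let bases be feasible simplex bases, and let iterations be pivots.

Theorems 2.4–2.6 use only Fact 2.3, so it is enough to verify that fact. Part (a) is unchanged. For (b), nondegeneracy implies that $B$ is $G$-optimal exactly when all reduced costs in $G$ are nonnegative. Hence $j$ has negative reduced cost, and its pivot strictly lowers the cost.

Now call Solve$(N,N)$. Since $G\setminus R=\emptyset$, it returns only at an optimal basis. Every basis has $|N\setminus B|=d$, so Theorem 2.6(a) applies with $\ell=n$. □

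In particular, on a simple $d$-polytope with $n$ facets, every vertex has a strictly improving edge path of length at most $4^{d-1}n$ to an optimal vertex.

### 2.7 Discussion

Two ideas in Solve come from Kalai [7, 8] and Kalai and Kleitman [9]. One is to compare facets by the best objective value they attain, and to discard those whose value has been passed. The other is to recurse on fewer facets until a new facet is met. Geometrically growing thresholds are a standard device in online search. Step 0 is backward elimination, restricted to the columns outside $B_0$. For an empty start, it reflects the familiar fact that an interior point of a polyhedron projects into its nearest facet.

We add two ingredients. Inequality (2-9) confines the quasi-polynomial cost to the starting columns. Theorem 2.5 charges every recursive call, including abandoned ones, to columns that are then discarded. This makes the count linear in $\ell$ for fixed $d$.

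For comparison, the linear diameter bounds in fixed dimension of Larman [11] and Barnette [2] concern paths that need not be improving. The standard form of Kalai's bound for improving paths is $n(\log n)^{O(d)}$ in fixed dimension; see [17, Section 3.3]. Corollary 2.8 removes the logarithmic factors and attains the bound with a deterministic rule. Its closest relatives are the randomized rules of [8].

Disser and Mosis [4] show that a polynomial insertion rule for Wolfe's method would yield a polynomial simplex rule. Their correspondence starts from a set of points representing a whole feasible simplex basis. Our linear bound for small starting bases therefore does not give a polynomial simplex rule.

Bach, Disser, Huiberts and Mosis [1] proved an exponential lower bound, valid for every pivot rule, for the active-set method in convex quadratic *maximization*. Theorem 2.7 shows that the least-squares Phase I algorithm admits no such exponential bound, whatever the starting basis.

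## 3 Computational Cost

We report no experiments. This section bounds the work needed to select the columns, using two known results:

- A convex quadratic program with rational data can be solved exactly in time polynomial in its encoding length [10].
- A linear program with real data can be solved deterministically with a number of arithmetic operations and comparisons polynomial in its dimensions [14]. The bound $O(nm^2+m^{50})$ is given in [15].

**Theorem 3.1**
*Each incoming column is selected with $O(n^2)$ evaluations of $\phi$. Hence each selection in Theorem 2.7 takes polynomial time for rational data. Each selection in Corollary 2.8 takes a number of arithmetic operations polynomial in $m$ and $n$ for real data.*

**Proof:** Step 0 makes $O(n^2)$ evaluations, and the tests in the Main Loop make $O(n)$ in all.

The recursion in Solve has depth at most $n+1$. A newly started call either returns at once or performs an iteration before returning, since its return test depends only on $B$. If an inner call returns at once, its caller performs an iteration in Step 3. Between successive iterations there is thus at most one sequence of returns, followed by one sequence of new calls. These build $O(n)$ lists, each with $O(n)$ evaluations.

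In the least-squares case we compare the values $\phi^2$, which are optimal values of convex quadratic programs. In the simplex case each evaluation is a linear program. □

For feasible systems and small starting bases, the quadratic programs can be avoided.

**Theorem 3.2**
*If (2-1) is feasible and $|B_0|=p$, the algorithm of Section 2.5 can be run on real data with $2^{O(p)}\,\mathrm{poly}(m,n)$ arithmetic operations and comparisons.*

**Proof:** In Step 0, as long as a deletion can preserve feasibility, find one by linear programming. If this does not complete Step 0, we arrive at an index $i\ge1$ with
$$\phi(G_i)<\phi(G_i-j)\qquad\text{for all }j\in G_i\setminus B_0. \tag{3-1}$$

Assume (3-1), let $j_i$ be any minimizing choice, and let $B$ be a $G_{i-1}$-optimal basis. We claim that $B$ contains $G_{i-1}\setminus B_0$. Suppose it omits such a column $j$. Then $B\subseteq G_i-j$ and
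$$\phi(B)=\phi(G_i-j_i)\le\phi(G_i-j).$$
So $B$ is optimal for both $G_i-j_i$ and $G_i-j$. By Fact 2.1 it is optimal for their union $G_i$, contrary to (3-1).

By the claim, $j_i$ can be found by examining the $i2^p$ sets
$$\big((G_i\setminus B_0)-j\big)\cup S,\qquad j\in G_i\setminus B_0,\quad S\subseteq B_0,$$
and taking the best one that is a basis. Together with Fact 2.2, the claim also gives (3-1) for $i-1$. The rest of Step 0 therefore needs only linear algebra.

In an active stage $i$, Solve needs a value of $\phi$ only when that value is at most the current residual. By (2-9), every such value is attained by a basis containing $G_i\setminus B_0$. There are at most $2^p$ such bases within $G_i$, and we tabulate them. The table answers all tests and determines all lists. No basis recurs, so the stage has at most $2^p$ iterations. □

## 4 Summary and Conclusions

The strictly improving iteration of Leichner, Dantzig and Davis can be steered to termination in at most $m(1+k^{4+\frac12\log k})$ steps, or $m$ steps when $k=0$. Here $k$ counts the starting columns that some better basis omits. The result needs no assumption on degeneracy or conditioning, and each selection takes polynomial time for rational data. On nondegenerate linear programs with a finite optimum, the same procedure gives a simplex rule whose pivot count is linear in $n$ when $n-m$ is fixed.

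The result has two limits. We have not proved a polynomial bound for every starting basis. The rule also solves subproblems as hard as the original problem, so it does not improve the running times of [14, 15].

**Future Work**

The true dependence on $k$ in (2-8) remains to be determined, as does the best base of the exponential in Corollary 2.8. It would also be useful to know how much of the bound survives when the values $\phi(G-j)$ are replaced by inexpensive estimates.
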